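# Layerwise Structure of End-to-End Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks are normally built by making every layer equivariant. Elesedy and Zaidi asked whether this loses any generality, and the known positive answers for deep networks assume that the parameters are identifiable. We remove this assumption for architectures. If an architecture with a non-polynomial activation is equivariant for all values of its weights then, once redundant units are removed, the group permutes its units and every layer is equivariant. This holds at constant width for analytic activations and at sufficient width for all continuous ones. For a generic activation it holds for each individual network, while for individual ReLU networks it fails by an exponential margin. As a consequence, the Weisfeiler–Leman hierarchy constrains every architecture of bounded degree that is invariant by design. Invariant graph networks are optimal for their amount of weight sharing, and separating all graphs on $n$ vertices takes $2^{\Omega(n)}$ units.

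## 1 Introduction

The standard way to design an equivariant model is to choose a group action on each hidden space and require every layer to respect it. Most of the theory of equivariant networks takes this recipe as its definition. Applications need less: only the map from inputs to outputs has to be equivariant.

The difference matters in graph learning. Known permutation-invariant architectures are bounded by a level of the Weisfeiler–Leman (WL) hierarchy, and higher levels need tensors of higher order (Maron et al., 2019; Geerts & Reutter, 2022). These bounds use the symmetry of the individual layers. They leave room for a cheaper design whose layers break the symmetry in ways that cancel at the output. Elesedy & Zaidi (2021) asked whether an equivariant network can always be rewritten with equivariant layers.

We approach this question with an idea that Pacini et al. (2025) introduced to study separation power. They subtract two copies of a network to form a *twin network*. They then use a functional equation to show that non-polynomial units with a free bias cancel only when their arguments coincide. We apply this to a network and its transform by a group element. The units must cancel in pairs, and the pairings form a group action (Sections 5.1 and 5.2). We then treat individual networks (Section 5.3), bound separation power by the amount of weight sharing (Section 5.4), and draw consequences for common models (Section 6). Complete proofs are in the Appendix.

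**Contributions.** **(i)** We prove that equivariant architectures are layerwise equivariant, for any group and with no identifiability hypothesis (Theorem 1). **(ii)** We prove the same for every individual network with a generic activation (Theorem 2). **(iii)** We construct invariant ReLU networks of polynomial size whose layerwise rewritings all have exponential size (Theorem 3, Corollary 4). **(iv)** We obtain WL bounds that assume no symmetry in the description of the model and are attained by known architectures (Theorem 4, Corollaries 2 and 3).

## 2 Related Work

Wood & Shawe-Taylor (1996), Kondor & Trivedi (2018) and Pacini et al. (2024) describe the admissible layers and activations once the hidden actions are given. In the converse direction, Agrawal & Ostrowski (2022) classify invariant ReLU networks with one hidden layer. Bökman & Kahl (2023) give positive results for two layers, and examples of equivariant networks with non-equivariant layers. We know of no earlier superpolynomial lower bound on the cost of rewriting an exactly invariant ReLU network.

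The closest work is that of Shahverdi et al. (2026), who derive layerwise equivariance from identifiability of the parameters. Our last step, which turns uniqueness of a representation into a group action, is the same as theirs. Identifiability is known for $\tanh$ and for a dense family of sigmoidal activations (Vlačić & Bölcskei, 2021; 2022), and the amalgam of two networks used there is close to our merged twin. It is not available for an arbitrary non-polynomial activation. Identifiability at generic parameters does not help, because a weight-sharing scheme occupies a set of measure zero. Treating the values of an unknown function as free variables is a familiar device in logic and cryptography (Carmer & Rosulek, 2016). The dimension count behind Theorem 2 is of the kind used by Koiran (2005) and Amir et al. (2023).

WL bounds for models with explicit symmetry are due to Geerts & Reutter (2022) for tensor languages, and to Anderson & Dawar (2017) and Dawar & Wilsenach (2020) for symmetric circuits. Hardness results for permutation-invariant networks also appear in *The Cost of Symmetry* (2026). We take the method of supports from the circuit literature. Theorem 1 is what makes it applicable to models with no visible symmetry.

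## 3 The Relevance of Layerwise Equivariance

For a finite group $G$, averaging $|G|$ copies of an equivariant network makes it layerwise equivariant. The question is therefore one of size: *can an equivariant model be given equivariant layers without being enlarged?*

For an individual network the answer depends on the activation. ReLU, GELU, SiLU and softplus all satisfy $\sigma(t)-\sigma(-t)=t$. Four such neurons compute the identity map of $\mathbb R^2$, which commutes with rotations, yet rotations do not permute the neurons.

This example loses its symmetry when the weights are perturbed. A designer needs an *architecture* that stays equivariant throughout training. Lower bounds on what can be designed must therefore concern architectures, and we consider these first.

## 4 Preliminaries

### 4.1 Groups and Equivariance

Let $G$ be any group acting linearly on finite-dimensional real spaces $V$ and $W$. A map $\eta:V\to W$ is *equivariant* if $\eta(gx)=g\eta(x)$, and *invariant* if moreover the action on $W$ is trivial. An action on a finite set $U$ induces the permutation representation $\mathbb R^U$, where $(gh)_{gu}=h_u$.

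The space $V_n$ of weighted graphs has one coordinate $x_e$ for each two-element subset $e\subseteq[n]$, and $S_n$ permutes these coordinates. *Graphs* are the $0/1$ points of $V_n$. Two graphs are *$p$-WL equivalent* if they satisfy the same sentences of $\mathsf C^p$, first-order logic with counting quantifiers and $p$ variables (Cai et al., 1992). In this convention 2-WL is colour refinement.

### 4.2 Architectures

**Definition 1 (Architecture).** An *architecture* $\mathcal A$ consists of:

- a finite ordered set $U$ of *calls*, each with a *type* $c(u)$, where each type $c$ has an arity $s_c$;
- real-analytic *queries* $\Phi_u:V\times\mathbb R^U\to\mathbb R^{s_{c(u)}}$, where $\Phi_u(x,h)$ depends only on $x$ and on the $h_v$ with $v<u$;
- a real-analytic *readout* $\Psi:V\times\mathbb R^U\to W$.

Given arbitrary functions $f_c:\mathbb R^{s_c}\to\mathbb R$, called *blocks*, it computes
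$$h_u=f_{c(u)}\big(\Phi_u(x,h)\big)\quad(u\in U),\qquad \eta_f(x)=\Psi(x,h).\tag{1}$$

The *sharing number* $m(\mathcal A)$ is the largest number of calls of one type. The architecture has *degree at most $r$*, where $r\ge1$, if its queries and readout are polynomials of total degree at most $r$. It is *layered* if the types are divided into ordered layers, with equal arities within each layer, so that every query involves only $x$ and calls from earlier layers.

**Definition 2 (Trainable blocks).** For a continuous non-polynomial $\sigma$, the *wide blocks* of $\mathcal A$ are
$$f_c(q)=\sum_{i=1}^{2m(\mathcal A)}a_{c,i}\,\sigma(w_{c,i}\cdot q+y_{c,i}).$$
Suppose that $\sigma$ is also real-analytic on $\mathbb R$, and that $\mathcal A$ is layered of degree at most $r$. The *narrow blocks* are then
$$f_c(q)=\sum_{i=1}^{r}\sigma(w_{\ell,i}\cdot q+y_{c,i}),\qquad c\text{ in layer }\ell .$$

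A model may have further weights. These can be frozen at any values and absorbed into the queries and readout.

**Example 1 (Linear weight sharing).** A neural space in the sense of Pacini et al. (2025) has hidden layers
$$v\mapsto\sigma\Big(\sum_t w_t\phi^t(v)+\sum_{P\in\mathcal P}y_P\mathbf 1_P\Big),$$
where $\mathcal P$ partitions the neurons of the layer and $w,y$ are free. Its output layer ranges over the span of affine maps $\psi^1,\dots,\psi^s$. Here we allow arbitrary linear maps $\phi^t$ and arbitrary $\psi^t$. A neuron $u\in P$ is a call of type $P$ with query $((\phi^tv)_u)_t$, and the readout is $(\psi^t)_t$, with values in $W^s$. This is a layered architecture of degree one, whose narrow blocks are exactly the neurons. Convolutional networks and $k$-order invariant graph networks ($k$-IGNs) are of this form.

**Example 2 (Products).** Message passing uses the queries $\sum_jx_{ij}h_j$. The PPGN of Maron et al. (2019) uses $\sum_l h_{il}h'_{lj}$. Both have degree two. Attention has bounded degree once its query, key and value maps, its exponential and its normalizing reciprocal are regarded as blocks.

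**Definition 3 (Layerwise equivariance).** An architecture is *layerwise equivariant* if $G$ acts on $U$, preserving types, so that for all $g,u,x,h$,
$$\Phi_{gu}(gx,gh)=\Phi_u(x,h),\qquad \Psi(gx,gh)=g\Psi(x,h).\tag{2}$$

Such an action preserves dependencies between calls, so the calls at each depth form a permutation representation.

## 5 Main Results

### 5.1 The Twin Architecture

Two calls $u<v$ are *duplicates* if they have the same type and the same query. We merge them by deleting $v$ and substituting $h_u$ for $h_v$. A call is *idle* if neither the readout nor any query depends on it, and it can then be deleted. Repeating these operations gives a *reduced* architecture, called a *reduction* of $\mathcal A$. Reduction preserves every $\eta_f$ and the layering, and it increases neither the degree nor the sharing number.

An *isomorphism* $\mathcal A\to\mathcal B$ is a type-preserving bijection $\pi$ between their calls such that
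$$\Phi^{\mathcal B}_{\pi(u)}(x,h)=\Phi^{\mathcal A}_u(x,h\circ\pi),\qquad\Psi^{\mathcal B}(x,h)=\Psi^{\mathcal A}(x,h\circ\pi).$$
The *twin* of $\mathcal A$ and $\mathcal B$ runs both with the same blocks, merges duplicates, and subtracts the readouts.

**Proposition 1.** *Let $\mathcal A$ and $\mathcal B$ be reduced. Their twin has no duplicates and computes $\eta^{\mathcal A}_f-\eta^{\mathcal B}_f$. If its readout is the zero function of $(x,h)$, there is exactly one isomorphism $\mathcal A\to\mathcal B$.*

**Proposition 2.** *Let $\mathcal T$ have no duplicates. Suppose that it computes zero for all narrow blocks, or for all blocks of the wide form with $m(\mathcal T)$ summands. Then its readout is the zero function.*

### 5.2 The Characterization Theorem

**Theorem 1.** *Let $\mathcal A$ be an architecture and $\sigma$ a continuous non-polynomial activation. The following are equivalent.*

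1. *The map $\eta_f$ is equivariant for all wide blocks.*
2. *Every reduction of $\mathcal A$ is layerwise equivariant.*
3. *The map $\eta_f$ is equivariant for all blocks.*

*If $\sigma$ is analytic and $\mathcal A$ is layered of degree at most $r$, they are also equivalent to the following.*

4. *The map $\eta_f$ is equivariant for a set of narrow blocks whose parameters have positive Lebesgue measure.*

We call such an architecture *equivariant by design*.

*Proof outline.* The twin of $g\eta_f(g^{-1}x)$ and $\eta_f(x)$ computes zero. Propositions 1 and 2 match their calls in a unique way, and uniqueness gives the group law. ∎

For analytic activations, the usual restriction to equivariant layers and permutation representations therefore costs nothing.

**Corollary 1.** *Let $\sigma$ be analytic and non-polynomial, and suppose that every network in a neural space from Example 1 is equivariant. Then the same set of functions is a neural space of the same depth and no larger widths, whose hidden spaces are permutation representations and whose layers are all equivariant.*

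### 5.3 The Role of Activations

We turn to individual networks. A *$\sigma$-network* is an architecture with polynomial queries and readout and a single type of arity one, whose block is fixed to be $\sigma$. Its weights are the coefficients of the polynomials. This covers multilayer perceptrons, skip connections and multiplicative gates.

**Theorem 2.** *There is a residual set of activations $\sigma\in C(\mathbb R)$, for the topology of locally uniform convergence, with the following property. For all $G$, $V$ and $W$, every equivariant $\sigma$-network becomes layerwise equivariant after repeatedly evaluating calls with constant query, merging duplicates and deleting idle calls. The same holds in $C^\infty(\mathbb R)$.*

*Proof outline.* A cancellation that holds at all inputs imposes arbitrarily many independent conditions on $\sigma$. Finitely many weights cannot absorb them. ∎

ReLU is far from generic in this sense. The next result also shows that analyticity cannot be dropped from condition 4 of Theorem 1.

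**Theorem 3.** *Let a Boolean circuit with $s$ binary AND and NOT gates compute an isomorphism-invariant property of graphs on $[n]$. There is a layered architecture of degree one with $O(n^2+s)$ calls such that, with blocks $f_c(q)=\operatorname{ReLU}(w_cq+y_c)$:*

1. *the map $\eta_f$ is invariant on all of $V_n$, for all $w$ and $y$;*
2. *for some $w$ and $y$, it agrees with the circuit on every graph.*

*Proof outline.* Mixed differences of any block simulate AND gates on two-valued inputs. Second differences of ReLU have compact support. They give an invariant switch that turns the output off unless the simulation is exact. ∎

### 5.4 The Role of Weight Sharing

The sharing number and the degree bound the separation power, whatever the depth and the number of blocks. We assume that the positive integers $n,k,r$ satisfy
$$n>8,\qquad k+1\le n/4,\qquad (r+1)k\le n-2.\tag{3}$$

**Theorem 4.** *Assume (3) and $k\ge2$. Let $\mathcal A$ be an architecture on $V_n$ of degree at most $r$ that is invariant by design. If $m(\mathcal A)<\binom n{k+1}$, then $\eta_f(x)=\eta_f(x')$ for all blocks $f$ and all $\lfloor (r+1)k/2\rfloor$-WL equivalent graphs $x,x'$.*

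*Proof outline.* By Theorem 1, $S_n$ permutes the calls of each type. The orbits are small, so each call is indexed by at most $k$ vertices. Each query then becomes a sum that can be evaluated with $\lfloor(r+1)k/2\rfloor$ indices at a time. ∎

## 6 Implications for Practical Models

### 6.1 Graph Networks

Maron et al. (2019) prove that $k$-IGNs separate all graphs that are not $k$-WL equivalent, and that PPGNs separate all graphs that are not 3-WL equivalent. Their sharing numbers are at most $n^k$ and $n^2$. Theorem 4 shows that neither can be improved by a different design.

**Corollary 2.** *Fix $k\ge2$, let $n$ be large, and consider architectures that are invariant by design. Among those of degree one with sharing number below $\binom n{k+1}$, $k$-IGNs have the greatest separation power on graphs. Among those of degree at most two with sharing number below $\binom n3$, PPGNs do.*

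The first threshold is sharp up to a constant factor, since $(k+1)$-IGNs are stronger and have sharing number at most $n^{k+1}$.

**Corollary 3.** *For each $r$ there is $c>0$ such that the following holds for large $n$. If an architecture of degree at most $r$ is invariant by design and separates all non-isomorphic graphs on $[n]$, its sharing number is at least $2^{cn}$. For $\sigma$ as in Theorem 2, every invariant $\sigma$-network of degree at most $r$ that separates these graphs has at least $2^{cn}$ neurons.*

For ReLU we obtain a strong negative answer to the question of Elesedy and Zaidi.

**Corollary 4.** *There are invariant ReLU networks $V_n\to\mathbb R$ with $n^{O(1)}$ neurons that have the following property. Any ReLU network of any depth that has equivariant affine layers between permutation representations, and agrees with them on graphs, has width $2^{\Omega(n)}$.*

### 6.2 Rotation-Equivariant and Antisymmetric Networks

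Exactly rotation-equivariant models commonly apply their trainable nonlinearities to invariant scalars. Fermionic models commonly use determinants, which have high degree. Both choices reflect necessary constraints.

**Corollary 5.** *Let $\mathcal A$ be reduced and equivariant by design.*

1. *If $G$ is a connected Lie group, then every query is an invariant function of $x$ for each fixed $h$.*
2. *Let $S_n$ permute the rows of $V=\mathbb R^{n\times d}$ and act on $W=\mathbb R$ by the sign. If $\mathcal A$ has degree at most $r$, (3) holds and $m(\mathcal A)<\binom n{k+1}$, then every $\eta_f$ is zero.*

Thus a nonzero antisymmetric architecture of bounded degree needs $2^{\Omega(n)}$ calls.

## 7 Limitations

All results concern exact equivariance on real inputs. If invariance is required only on $0/1$ inputs, the simulation in Appendix B.3 computes any graph property up to a scalar factor, for arbitrary blocks, and Theorem 4 fails. Non-analytic fixed operations such as sorting are not covered. Theorem 4 counts all products taken between consecutive blocks, and it covers a fixed nonlinearity only if invariance survives when that nonlinearity is regarded as a block. Finally, we do not determine the cost of rewriting an individual network with a particular smooth activation such as GELU. For these activations our results concern architectures.

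## 8 Conclusions

An architecture that is equivariant by design contains a group action on its units, and merging and deleting units reveals it. The same is true of individual networks with a generic activation, while for ReLU networks rewriting can have exponential cost. For architectures of bounded degree, the cost of climbing the WL hierarchy follows from invariance by design and cannot be avoided by another weight-sharing scheme.

## A Functional Equations

The first lemma is the functional equation used by Pacini et al. (2025), who derive it from work of Kiss and Laczkovich. We include the classical smoothing proof (see Pinkus, 1999).

**Lemma 1.** *Let $\sigma$ be continuous and non-polynomial, and let $b_1,\dots,b_M\in\mathbb R^s$ be distinct. If $\sum_ia_i\sigma(b_i\cdot w+y)=0$ for all $w$ and $y$, then $a=0$. Consequently, linear combinations of $M$ functions $q\mapsto\sigma(w\cdot q+y)$ take arbitrary values at $b_1,\dots,b_M$.*

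*Proof.* Choose $w_0$ such that the numbers $\beta_i=b_i\cdot w_0$ are distinct, and put $w=tw_0$. Every mollification $\tilde\sigma$ satisfies the same equation. Differentiating $j$ times at $t=0$ gives $\big(\sum_ia_i\beta_i^j\big)\tilde\sigma^{(j)}=0$. If $a\ne0$, the Vandermonde determinant shows that the sum is nonzero for some $j<M$. Then all mollifications are polynomials of degree below $M$, and so is $\sigma$, a contradiction.

Hence the vectors $(\sigma(b_i\cdot w+y))_i$ span $\mathbb R^M$, and $M$ of them form a basis. ∎

**Lemma 2.** *Let $S$ affinely span $\mathbb R^M$. A polynomial $P$ of degree at most $r$ that vanishes at every sum of $r$ elements of $S$, with repetitions allowed, is zero.*

*Proof.* The case $r=0$ is clear. For $s,s'\in S$, the polynomial $P(\cdot+s)-P(\cdot+s')$ has degree at most $r-1$ and vanishes at sums of $r-1$ elements of $S$. By induction it is zero. So $P$ is periodic, and hence constant, in each direction $s-s'$. These directions span $\mathbb R^M$, so $P$ is a constant, which must be zero. ∎

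## B Proofs of the Main Results

### B.1 The Twin Architecture

*Proof of Proposition 1.* We construct the twin $\mathcal T$ explicitly. Start with the calls of $\mathcal A$, and let $i$ be their inclusion. Process the calls $v$ of $\mathcal B$ in order. The map $\Phi^{\mathcal B}_v(x,h\circ j)$ involves only values of $j$ that are already defined. If a call of type $c(v)$ with this query is present, let $j(v)$ be that call. Otherwise append such a call and let it be $j(v)$. Finally, set
$$\Psi^{\mathcal T}(x,h)=\Psi^{\mathcal A}(x,h\circ i)-\Psi^{\mathcal B}(x,h\circ j).$$
By construction, $\mathcal T$ has no duplicates and computes $\eta_f^{\mathcal A}-\eta_f^{\mathcal B}$.

The map $j$ is injective. Otherwise, let $v'$ be the first call with $j(v')=j(v)$ for some $v<v'$. Since $j$ is injective on the calls before $v'$, the vector $h\circ j$ is arbitrary on those calls. Hence $\Phi^{\mathcal B}_v=\Phi^{\mathcal B}_{v'}$, although $\mathcal B$ has no duplicates.

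Suppose that $\Psi^{\mathcal T}=0$. Let $L$ be the smallest set of calls of $\mathcal T$ with two properties: it contains the calls on which $\Psi^{\mathcal A}(x,h\circ i)$ depends, and with each call it contains those on which its query depends. Clearly $L$ lies in the image of $i$. Since $\mathcal A$ has no idle calls, downward induction along its order shows that $L$ is the whole image. The two readouts are the same function, so the same argument shows that $L$ is the image of $j$. Thus $\pi=j^{-1}\circ i$ is an isomorphism.

For any isomorphism $\pi$, the type and query of $\pi(u)$ are determined by the values of $\pi$ before $u$. As $\mathcal B$ has no duplicates, uniqueness follows by induction. ∎

*Proof of Proposition 2. Wide blocks.* Distinct analytic maps differ on an open dense set. So for a dense set of $(x,h)\in V\times\mathbb R^U$, calls of the same type have distinct values $\Phi_u(x,h)$. At such a point, Lemma 1 gives blocks with $f_{c(u)}(\Phi_u(x,h))=h_u$ for every $u$. Then $h$ is the solution of (1), and $\Psi(x,h)=\eta_f(x)=0$. By continuity $\Psi=0$.

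*Narrow blocks.* Let $h(\theta,x)$ solve (1) for the parameters $\theta$. It is analytic in $(\theta,x)$. We prove the following claim by induction on the number of layers, and apply it to the components of $\Psi$:

> A polynomial $P$ of degree at most $r$ with $P(x,h(\theta,x))\equiv0$ is zero.

With no layers this is clear. Otherwise, let $h'$ and $\theta'$ denote the variables and parameters before the last layer. The queries of two last-layer calls of the same type differ, in some component, by a nonzero polynomial in $(x,h')$ of degree at most $r$. By induction, this difference is a nonzero analytic function of $(\theta',x)$. Hence, for a dense set of $(\theta',x)$, last-layer calls of the same type have distinct query values $q_u$.

Fix such a point. The outputs of the last layer range over all sums of $r$ elements of
$$S=\big\{\big(\sigma(w\cdot q_u+y_{c(u)})\big)_u\ :\ w,\ (y_c)_c\big\}.$$
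Suppose that $\sum_ua_u\sigma(w\cdot q_u+y_{c(u)})$ is constant in $(w,y)$. Replace each $y_c$ by $y_c+t$ and differentiate in $t$. With $e_c$ the standard basis vectors, this gives
$$\sum_ua_u\,\sigma'\big((q_u,e_{c(u)})\cdot(w,y)+t\big)=0 .$$
The vectors $(q_u,e_{c(u)})$ are distinct and $\sigma'$ is not a polynomial, so $a=0$ by Lemma 1. Thus $S$ spans affinely.

Regard $P$ as a polynomial in the last-layer variables. By Lemma 2, its coefficients vanish at $(x,h'(\theta',x))$. This holds for a dense set of $(\theta',x)$, and hence for all. The coefficients have degree at most $r$, so they are zero by induction. ∎

### B.2 The Characterization Theorem

*Proof of Theorem 1.* Suppose that (2) holds. If $h$ solves (1) at $x$, then $gh$ solves it at $gx$. So condition 2 implies condition 3, which implies conditions 1 and 4.

Assume condition 1 or 4. In the latter case, $\eta_f(gx)-g\eta_f(x)$ is analytic in the parameters for fixed $g$ and $x$, so it vanishes for all narrow blocks. Replace $\mathcal A$ by any reduction.

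Let $\mathcal A^g$ have the same calls and types, with queries $\Phi_u(g^{-1}x,h)$ and readout $g\Psi(g^{-1}x,h)$. It is reduced, and it computes $g\eta_f(g^{-1}x)$. The twin of $\mathcal A^g$ and $\mathcal A$ therefore computes zero for the blocks in question. It has sharing number at most $2m(\mathcal A)$, and it inherits any layering and degree bound. By Propositions 2 and 1, there is a unique type-preserving permutation $\pi_g$ of $U$ with
$$\Phi_{\pi_g(u)}(x,h)=\Phi_u(g^{-1}x,h\circ\pi_g),\qquad\Psi(x,h)=g\Psi(g^{-1}x,h\circ\pi_g).\tag{4}$$
Applying (4) for $g$ and then for $g'$ shows that $\pi_g\circ\pi_{g'}$ satisfies (4) for $gg'$. By uniqueness, $\pi_{gg'}=\pi_g\circ\pi_{g'}$. So $gu=\pi_g(u)$ defines an action with $h\circ\pi_g=g^{-1}h$, and (4) becomes (2). ∎

*Proof of Corollary 1.* Condition 4 holds with $r=1$. Merging two neurons deletes a row of each $\phi^t$ and adds two columns together in the next layer. Deleting an idle neuron removes a row and a zero column. A reduction is therefore again of the form in Example 1, and it computes the same functions. By (2), its maps $\phi^t$ and $\psi^t$ are equivariant. Its vectors $\mathbf 1_P$ are invariant because the action preserves types. ∎

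### B.3 The Role of Activations

*Proof of Theorem 2.* Call $\sigma$ *free* if every scalar-valued $\sigma$-network that has no duplicates, has no constant queries and computes zero has zero readout. If a reduced network $\mathcal A$ has no constant queries, neither does the twin of $\mathcal A^g$ and $\mathcal A$. For free $\sigma$, the proof of Theorem 1 therefore applies, with freeness in place of Proposition 2. It remains to show that the free activations are residual.

*Reduction to polynomial activations.* Fix $V=\mathbb R^d$ and $r$. Let $\Theta_N$ be the finite-dimensional space of all choices of $N$ queries and a scalar readout of degree at most $r$. Those with no duplicates, no constant queries and nonzero readout form an open subset. For a compact set $K$ in this subset, let $B_K$ be the set of $\sigma$ for which some $\theta\in K$ computes zero.

The output at each $x$ is continuous in $(\theta,\sigma)$, so $B_K$ is closed. Countably many such sets, over all $d,r,N$, cover the activations that are not free. Let $\Pi_D$ be the space of polynomials of degree at most $D$. Polynomials are dense in $C(\mathbb R)$ and in $C^\infty(\mathbb R)$, so it suffices to show that $B_K\cap\Pi_D$ is nowhere dense in $\Pi_D$ for all large $D$.

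*Critical pairs.* Call $(\theta,\sigma)\in\Theta_{N'}\times\Pi_D$ *critical* if the following hold:

- the readout is nonzero and the network computes zero;
- the polynomials $q_u(x)=\Phi_u(x,h(x))$ are nonconstant and pairwise distinct.

Every $\sigma\in B_K\cap\Pi_D$ belongs to a critical pair with $N'\le N$. Indeed, take $\theta\in K$ that computes zero. If $(\theta,\sigma)$ is not critical, let $u$ be the first call for which $q_u$ equals a constant $a$ or an earlier $q_v$. Keep only the calls before $u$, and use the nonzero readout $\Phi_u-a$ or $\Phi_u-\Phi_v$.

*Dimension count.* Fix $N'$ and put $p=\dim\Theta_{N'}$. The critical pairs form a semialgebraic set $Z$. Given $(\theta,\sigma)\in Z$, choose inputs $x_0,\dots,x_p$ such that all the numbers $q_u(x_j)$ are distinct and each polynomial $\Psi(x_j,\cdot)$ is nonzero. A generic choice has both properties.

Let $H:\Pi_D\to\mathbb R^{(p+1)N'}$ send an activation to the values $h_u(x_j)$, with $\theta$ fixed. Consider its derivative at $\sigma$ in a direction $\delta$. The $(u,j)$ component is $\delta(q_u(x_j))$ plus a linear combination of the $(v,j)$ components with $v<u$. For $D\ge(p+1)N'$, the values $\delta(q_u(x_j))$ are arbitrary, so $H$ is a submersion at $\sigma$.

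The map $H$ sends the fibre $Z_\theta$ into $\prod_j\{\Psi(x_j,\cdot)=0\}$, which has codimension at least $p+1$. So every fibre has dimension at most $\dim\Pi_D-p-1$ near each of its points, and $\dim Z<\dim\Pi_D$. The projection of $Z$ to $\Pi_D$ is semialgebraic of positive codimension, hence nowhere dense. Taking the union over $N'\le N$ completes the proof. ∎

*Proof of Theorem 3.* Each block forms its own layer. For a block $f$, put
$$\Delta_f(z,t)=f(z+t)-2f(z)+f(z-t),\qquad D_f(a,b)=f(a+b)-f(a)-f(b)+f(0).$$
For every $f$, we have $D_f(a,b)=0$ whenever $a=0$ or $b=0$. If $f(q)=\operatorname{ReLU}(wq+y)$ with $w\ne0$, and $\kappa=-y/w$ is its kink, then for $t\ge0$,
$$\Delta_f(z,t)=|w|\max\big(0,\ t-|z-\kappa|\big).\tag{5}$$
If $w=0$, then $\Delta_f=0$.

*The switch.* Using blocks $f_1,f_2,f_3$, define
$$q_e=10x_e-5,\qquad \lambda=\Delta_{f_1}(0,1),\qquad B=\sum_e\Delta_{f_1}(q_e,4),$$
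$$\gamma=D_{f_3}\big(\Delta_{f_2}(0,\lambda),\ \Delta_{f_2}(2B,\lambda)\big).$$
We have $\lambda,B\ge0$, and $\gamma$ is an invariant function of $x$.

Suppose that $\gamma\ne0$. Then both arguments of $D_{f_3}$ are nonzero. By (5), $|\kappa_2|<\lambda$ and $|2B-\kappa_2|<\lambda$, so $0\le B<\lambda$. Hence $w_1\ne0$, $|\kappa_1|<1$ and $B<|w_1|$. Applying (5) to each term of $B$ gives $|q_e-\kappa_1|>3$, and so $|q_e|>2$ for every $e$.

*The inputs.* Put
$$d(q)=\tfrac12\big(f_1(q+1)-f_1(q-1)\big),\qquad z_e=d(q_e)-d(-2),\qquad t_0=d(2)-d(-2).$$
When $|\kappa_1|<1$, the function $d$ is constant on $(-\infty,-2]$ and on $[2,\infty)$. So $\gamma\neq0$ implies $z_e=\beta_et_0$, where $\beta$ is the graph with $\beta_e=1$ exactly when $x_e>1/2$.

*The circuit.* We represent each wire by a pair $(z,t)$, in which $t$ does not depend on $x$.

- The input $e$ is represented by $(z_e,t_0)$.
- A NOT gate sends $(z,t)$ to $(t-z,t)$.
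- An AND gate uses a new block $f$, and sends $(z,t)$ and $(z',t')$ to $(D_f(z,z'),D_f(t,t'))$.

For bits $\alpha,\alpha'$ we have $D_f(\alpha t,\alpha't')=\alpha\alpha'D_f(t,t')$. By induction, $\gamma\ne0$ implies $z_{\rm out}=C(\beta)\,t_{\rm out}$, where $C$ is the circuit. The readout is $D_f(z_{\rm out},\gamma)$ for one more block $f$. All queries and the readout are affine in $(x,h)$, and there are $O(n^2+s)$ calls.

*Verification.* If $\gamma(x)=0$, the output vanishes on the whole orbit of $x$. Otherwise both $\gamma$ and $z_{\rm out}$ are constant on the orbit, because $C$ is isomorphism-invariant. This proves part 1.

For part 2, take $f_1=f_2=\operatorname{ReLU}$, and let all other blocks be $\operatorname{ReLU}(q-1)$. On a graph $x$ we get $B=0$, $\lambda=\gamma=1$ and $\beta=x$, and every $t$ equals $1$. The output is $C(x)$. ∎

### B.4 The Role of Weight Sharing

We use the following consequence of Dixon & Mortimer (1996, Theorem 5.2B). *If $n>8$ and $k+1\le n/4$, then every subgroup of $S_n$ of index less than $\binom n{k+1}$ contains $\operatorname{Alt}([n]\setminus S)$ for some set $S$ with $|S|\le k$.*

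Let $\mathcal A$ be reduced and layerwise $S_n$-equivariant, where $S_n$ permutes the input coordinates. The *variables* are these coordinates and the $h_u$. The group permutes the variables and hence acts on polynomials in them, and (2) says that $\Phi_{gu}=g\Phi_u$. A set $S\subseteq[n]$ *supports* a variable if every permutation fixing $S$ pointwise fixes the variable.

**Lemma 3.** *Assume (3). Let $\mathcal A$ have degree at most $r$ and $m(\mathcal A)<\binom n{k+1}$. If every input coordinate has a support of size at most $k$, then so does every call.*

*Proof.* We use induction along $U$. The orbit of $u$ has at most $m(\mathcal A)$ elements. Its stabilizer therefore contains $\operatorname{Alt}([n]\setminus S)$ with $|S|\le k$, and this group fixes $\Phi_u$.

Let $g$ be an odd permutation fixing $S$ pointwise, and let $\mu$ be a monomial of $\Phi_u$. By induction, the variables of $\mu$ have a common support $T$ with $|T|\le rk$. By (3), there is a transposition $\tau$ of two points outside $S\cup T$. Then $g\tau\in\operatorname{Alt}([n]\setminus S)$ and $g\tau\mu=g\mu$, so $g\mu$ and $\mu$ have the same coefficient in $\Phi_u$. It follows that $\Phi_{gu}=g\Phi_u=\Phi_u$. Since there are no duplicates, $gu=u$. ∎

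*Proof of Theorem 4.* By Theorem 1 we may assume that $\mathcal A$ is reduced and layerwise equivariant. Put $p=\lfloor(r+1)k/2\rfloor\ge k$. Fix blocks $f$ and $p$-WL equivalent graphs $x,x'$.

For $j\le p$, call a function on $\{x,x'\}\times[n]^j$ *stable* if its value depends only on which $\mathsf C^p$-formulas the tuple satisfies in the graph. We suppress the graph argument. Adjacency and equality are stable. Stability is preserved by applying any function to the values of stable functions, and by permuting, identifying or adding arguments up to a total of $p$. It is also preserved by summing over one argument, because counting quantifiers express how many extensions of a tuple lie in each of the finitely many classes. A stable function with $j=0$ takes the same value on $x$ and $x'$.

By Lemma 3, each variable $v$ has a support of size at most $k$. List it as a tuple $a_v$. For an injective tuple $b$, let $F_v(b)$ be the value of the variable $gv$ in the computation (1), where $ga_v=b$. This does not depend on the choice of $g$. Put $F_v(b)=0$ on non-injective tuples. We prove by induction that every $F_v$ is stable. For input coordinates, $F_v$ is adjacency.

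Let $u$ be a call, and let $H$ be the pointwise stabilizer of $a_u$. Each component of $\Phi_u$ is $H$-invariant. It is therefore a linear combination of sums $\sum_{\tau\in H}\tau\mu$, where $\mu=v_1\cdots v_l$ is a product of $l\le r$ earlier variables. Let $a'$ list the points that occur in some $a_{v_i}$ but not in $a_u$. If $ga_u=b$, the value of $g\sum_\tau\tau\mu$ is a fixed multiple of
$$\sum_{b':\ (b,b')\text{ injective}}\ \prod_{i=1}^lF_{v_i}(b_i).\tag{6}$$
Here $b_i$ is read from $(b,b')$ at the positions that $a_{v_i}$ occupies in $(a_u,a')$.

Expand the injectivity condition by inclusion–exclusion. For injective $b$, this writes (6) as a linear combination of unrestricted sums, in which some entries of $b'$ are identified with one another or with entries of $b$. Each factor remains a stable function of at most $k$ indices.

In each of these sums, first sum out every summation index that occurs in only one factor, inside that factor. Suppose that $t$ summation indices remain and that $s$ entries of $b$ occur. Each remaining summation index occurs in at least two factors, so $s+2t\le rk$. Together with $s\le k$, this gives $s+t\le p$. The product is thus a stable function of at most $p$ indices, and its sum is stable.

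Hence each component of $\Phi_{gu}=g\Phi_u$ evaluates to a stable function of $b$. Applying $f_{c(u)}$ and multiplying by the indicator of injectivity shows that $F_u$ is stable. Finally, $\Psi$ is $S_n$-invariant, so the same computation with the empty tuple in place of $a_u$ gives $\eta_f(x)=\eta_f(x')$. ∎

## C Proofs for Practical Models

Corollary 2 is Theorem 4 with $r=1$, and with $r=k=2$, combined with the results of Maron et al. (2019) quoted in Section 6.1.

*Proof of Corollaries 3 and 4.* We use the graphs of Cai et al. (1992), in uncoloured form and padded with isolated vertices. There is $\varepsilon\in(0,1/5)$ such that, for all large $n$, there are non-isomorphic graphs $X_n,Y_n$ on $[n]$ of uniformly bounded degree that are $\lfloor\varepsilon n\rfloor$-WL equivalent.

Put $k=\lfloor\varepsilon n/(r+1)\rfloor$. For large $n$, we have $k\ge2$ and (3) holds. By Theorem 4, an architecture of degree at most $r$ that is invariant by design and separates $X_n$ from $Y_n$ satisfies
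$$m(\mathcal A)\ge\binom n{k+1}\ge2^{k+1}\ge2^{\varepsilon n/(r+1)}.\tag{7}$$
This proves the first part of Corollary 3. For the second part, Theorem 2 gives a layerwise equivariant network that computes the same function, with no more neurons and no larger degree. It is invariant by design, so (7) applies.

For Corollary 4, isomorphism of graphs of bounded degree is decidable in polynomial time (Luks, 1982). So the property of being isomorphic to $X_n$ has Boolean circuits of size $n^{O(1)}$. Theorem 3 gives an invariant ReLU network of size $n^{O(1)}$ that computes it. Its skip connections can be removed at polynomial cost using $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$.

Now take a network with equivariant layers that agrees with it on graphs, and give each hidden layer its own type. This is a layerwise equivariant architecture of degree one, whose sharing number is its width. It separates $X_n$ from $Y_n$, so (7) applies. ∎

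*Proof of Corollary 5.* By Theorem 1, $\mathcal A$ is layerwise equivariant.

For part 1, let $N=|U|!$. Every element $\exp X=(\exp(X/N))^N$ acts trivially on $U$, and these elements generate $G$. Then (2) reads $\Phi_u(gx,h)=\Phi_u(x,h)$.

For part 2, Lemma 3 shows that every monomial of $\Psi$ has a support of size at most $rk\le n-2$. It is therefore fixed by a transposition. That transposition sends $\Psi$ to $-\Psi$, so the coefficient of the monomial is zero. Hence $\Psi=0$. ∎
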